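# Bayesian Decision Making in Groups Is Easy Exactly on Networks of Bounded Reasoning Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents who repeatedly observe one another's actions face easy computations on some networks and intractable ones on others. We determine the boundary for the finite model with arbitrary signal structures and utilities. We define the *reasoning width* of a directed graph and compute Bayesian actions and beliefs in polynomial time on every class of networks of bounded width. On every other recursively enumerable class, computing actions is W[1]-hard, already with two states of the world. With more states, so is approximating beliefs. An undirected class has bounded width exactly when its connected components are complete graphs with boundedly many edges deleted. The width accounts for two obstacles: confounded sources of information, and doubts that accumulate through nested reasoning. The second suffices by itself: the problem is NP-hard even when every agent observes all but one of the others.

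*Key words:* observational learning, Bayesian decision theory, group decision making, complexity dichotomy, treewidth.

## 1. Introduction

A committee member who sees a colleague change her vote has to work out what the colleague has seen, and what she made of it. The difficulty of this task depends on who observes whom. In the model of Gale and Kariv (2003), agents receive private signals about an unknown state, and then repeatedly take myopically optimal actions in view of their neighbors.

Hązła, Jadbabaie, Mossel and Rahimian (2017) proved that computing these actions is NP-hard on suitably constructed networks. They also gave a polynomial-time algorithm for *transitive* networks, in which an agent observes everyone her neighbors observe. They asked which other structures permit efficient computation, and called for a more exact characterization of the hard ones. This matters for modeling, because intractability is an argument against full rationality only on networks where it occurs. We answer the question for their general finite model.

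### 1.1. Our contributions

We attach two numbers to a network. The *confounding width* measures, through treewidth, how entangled the hidden influences on an agent's neighbors are. The *doubt number* measures how many of one agent's observations can be in question at once, when somebody reasons about how somebody else reasons about her. The larger of the two is the reasoning width. It is zero exactly for transitive networks.

Our main result is a dichotomy (Theorem 1). Unless FPT = W[1], Bayesian decisions on a recursively enumerable class of networks can be computed in polynomial time **if and only if** the class has bounded reasoning width. The boundary is the same for two states of the world as for many (Theorem 2). With many states, it is also the same for crude approximation of beliefs as for exact computation (Theorem 3).

For undirected networks, the dichotomy says that complete graphs are essentially the only tractable case (Corollary 2). It also reveals a source of hardness other than confounding. In a complete graph minus a perfect matching, each agent has a single hidden source, and decisions at any fixed time are easy. Decisions in long discussions are nevertheless NP-hard (Corollary 1).

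### 1.2. Related work

The closest negative results are those of Hązła et al. (2017) and their strengthening to PSPACE-hardness (Hązła et al. 2019). Both encode a hard instance in the network, and both apply to binary actions. Our reductions have to work on whichever networks the class supplies, including all their unwanted links. We therefore encode the instance in the signals and utilities. The use of an auxiliary signal to set an agent's threshold comes from those papers.

On the positive side, Mossel and Tamuz (2013) treat complete graphs, and Mossel, Olsman and Tamuz (2016) treat Gaussian signals with revealed beliefs. Kanoria and Tamuz (2011) compute actions at time $t$ on trees of degree $\Delta$ with effort $2^{O(t\Delta)}$, and they allow a few hubs and loops. Our Lemma 1 is a version of their dynamic cavity argument, which originates with Kanoria and Montanari (2011). Aaronson (2005) approximately simulates a noisy protocol for two agents.

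Treewidth is known to delimit the tractable graphs for binary constraint satisfaction (Grohe, Schwentick and Segoufin 2001, Grohe 2007, Marx 2010). Kwisthout, Bodlaender and van der Gaag (2010) prove a similar result for inference in graphical models. Our theorem follows the pattern of these results and uses the first of them. Here, however, the local constraints are themselves outcomes of other agents' inferences, and treewidth alone does not determine the complexity.

The proof of Theorem 3 borrows from knowledge-based programs and the muddy children puzzle (Fagin et al. 1995). Van de Pol, van Rooij and Szymanik (2018) study the parameterized complexity of higher-order reasoning in epistemic logic.

## 2. The Bayesian Group Decision Model

We use the model of Hązła et al. (2017). There are $n$ agents on a directed graph $G$, where an arc $u\to v$ means that $v$ observes $u$. The set $\mathcal N_v$ consists of $v$ and the agents she observes.

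A state $\theta$ is drawn from a prior $\nu$ on a finite set $\Theta$. Each agent $v$ receives a signal $s_v$ from a finite set. Signals are independent given $\theta$, with joint law $\mathbb P_\theta$. Agent $v$ has a finite ordered action set and a utility $u_v(a,\theta)$. All of this is common knowledge.

A *history* $h$ of $v$ at time $t=0,1,\dots$ lists the actions of $\mathcal N_v$ before $t$. Her *information set* $I$ consists of the signal profiles that give her the signal $s_v$ and generate $h$. She takes the first action that maximizes
$$\sum_{\theta\in\Theta}\nu(\theta)\,u_v(a,\theta)\,\mathbb P_\theta(I). \tag{1}$$
Denote this action by $\sigma_{v,t}(s_v,h)$. The definition also covers impossible histories, on which it returns the first action.

**Problem 1 (GROUP-DECISION).** The input consists of the model, written as tables of rational numbers, an agent $i$, and a signal and history of $i$ that jointly have positive probability. The output is her next action.

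### 2.1. Reasoning Width

For $j\in\mathcal N_i$, let $B_i(j)$ be the set of agents outside $\mathcal N_i$ that have a directed path to $j$ meeting $\mathcal N_i$ only at $j$. These are the hidden influences on $j$, from the viewpoint of $i$. Their union $H_i$ consists of all agents outside $\mathcal N_i$ that have a path to $i$. The *confounding graph* $F_i$ is the undirected graph on $H_i$ obtained by making each $B_i(j)$ a clique.

**Definition 1 (Reasoning Width).** The *confounding width* and the *doubt number* of $G$ are
$$\kappa(G)=\max_i\big(\operatorname{tw}(F_i)+1\big),\qquad d(G)=\max_{w_0\to w_1\to\cdots\to w_m}\Big|\mathcal N_{w_0}\setminus\bigcap_{a=0}^m\mathcal N_{w_a}\Big|.$$
Here $\operatorname{tw}$ denotes treewidth, equal to $-1$ for the graph without vertices. The second maximum is over all directed walks, of any length. The *reasoning width* is $\max\{\kappa(G),d(G)\}$.

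Since $B_i(j)$ is a clique of $F_i$, we always have $|B_i(j)|\le\kappa(G)$.

To interpret $d$, read the walk backwards. Agent $w_m$ considers alternative behavior for the agents she cannot see. Within each alternative, she imagines $w_{m-1}$ doing the same, and so on. When the reasoning reaches $w_0$, only the agents seen by the whole walk retain their actual behavior.

**Example 1.**

(a) We have $d(G)=0$ exactly when $G$ is transitive, and then also $\kappa(G)=0$.

(b) Suppose everybody observes a committee of arbitrary size. Each member has a separate team of at most $r$ advisers, who are observed only within that team and by that member. The width is at most $r$.

(c) In the VERTEX-COVER network of Hązła et al. (2017), the doubt number is two. The confounding graph of the final observer is the input graph, apart from isolated vertices.

(d) A complete graph on $n\ge4$ agents minus a perfect matching has $\kappa=1$ and $d=n-1$.

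We use the standard hypothesis FPT $\ne$ W[1], which says that $k$-CLIQUE cannot be solved in time $f(k)\cdot\mathrm{poly}$ for any computable $f$.

**Theorem 1 (Dichotomy).** *Assume FPT $\neq$ W[1], and let $\mathcal C$ be a recursively enumerable class of networks. The following are equivalent.*

1. *$\mathcal C$ has bounded reasoning width.*
2. *GROUP-DECISION on $\mathcal C$ is solvable in polynomial time.*
3. *GROUP-DECISION on $\mathcal C$, with two states and a uniform prior, is solvable in polynomial time.*

This follows from Theorems 2 and 4 below.

### 2.2. Replaying a History

Fix a history $h$ of $v$ at time $t$, and an agent $j\in\mathcal N_v$. Members of $B_v(j)\cup\{j\}$ observe only agents in $B_v(j)\cup\mathcal N_v$. Given their signals, we can therefore *replay* them: the agents in $B_v(j)$ follow their strategies, while the actions of $\mathcal N_v$ are read from $h$.

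Set $\chi_j(s_j,s_{B_v(j)})=1$ if, at every time before $t$, the strategy of $j$ in this replay prescribes the action recorded in $h$. Otherwise set $\chi_j=0$.

**Lemma 1.** *A profile generates $h$ if and only if $\chi_j=1$ for all $j\in\mathcal N_v$.*

*Proof.* If the profile generates $h$, induction on time shows that all replayed actions are the true ones. Hence every $\chi_j$ equals one. Conversely, suppose every $\chi_j$ equals one. If the true actions agree with $h$ and with the replays before time $\tau<t$, then the agents concerned have the same histories in both, and the agreement extends to time $\tau$. ∎

Since $B_v(v)=\varnothing$, the factor $\chi_v$ depends only on $s_v$, and no other factor involves $s_v$. A nonempty information set is thus the product of $\{s_v\}$ with an event that depends only on $h$.

## 3. Hardness of Bayesian Decisions on Wide Networks

We call a problem *W[1]-hard on $\mathcal C$* if some W[1]-hard problem with parameter $k$ can be solved in time $f(k)\cdot\mathrm{poly}$ with an oracle for it. Here $f$ is computable, and all queries concern networks in $\mathcal C$ with at most $f(k)$ agents.

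**Theorem 2 (Two States).** *GROUP-DECISION with two states and a uniform prior is W[1]-hard on every recursively enumerable class of unbounded reasoning width.*

*Proof sketch.* The full proof is in Appendices A–C. A class of unbounded width contains one of four configurations at every scale. Two tools let us exploit them whatever other links are present.

The first tool is a clock. We let each agent occasionally receive conclusive evidence for state zero. The absence of such evidence shifts beliefs by an amount that reveals how far information has traveled. A fixed utility can then imitate a schedule of decision rules.

The second tool is a rare signal that places its holder next to a decision threshold. Her failure to cross the threshold is slightly informative. The effect is too small to disturb ordinary behavior, but a suitably placed threshold detects it.

In three configurations, one observer uses these effects to detect a solution among hidden signals. In the fourth, no agent need be uncertain about much. A solution makes one agent liable to cross her threshold. This makes her silence informative to the next agent on a walk, at all signal values that this agent cannot distinguish from the solution. The next agent becomes liable to cross her own threshold, and so on. Eventually the existence of a solution changes an action at one fixed, known profile. ∎

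The fourth reduction takes polynomial time once the network and the walk are given. It yields the following.

**Corollary 1 (One Unobserved Agent Each).** *On complete graphs minus a perfect matching, GROUP-DECISION is NP-hard under polynomial-time Turing reductions. This holds with two states and at most five signals per agent.*

With more states, the hardness does not depend on close decisions.

**Theorem 3 (Approximating Beliefs).** *On every recursively enumerable class of unbounded reasoning width, the following problem is W[1]-hard. We are given an instance of GROUP-DECISION and two of its states, one of which is promised to have posterior probability at least $1-2^{-n}$. We must decide which one.*

*Proof sketch.* The full proof is in Appendix D. We choose states and utilities so that agents announce statements that they know to be true. Their behavior then depends only on which states remain possible. Rescaling the prior and the utilities preserves this behavior, while concentrating the posterior on a chosen state whenever it remains possible. Approximate beliefs therefore suffice to simulate the group, and its announcements solve a hard problem. ∎

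### 3.1. Scope of the Reductions

These are worst-case results, proved by Turing reductions. Agents may have different signal structures and utilities, and their action sets may grow with the input. Some signals are impossible in some states. Theorem 2 uses exponentially small differences between beliefs, whereas Theorem 3 uses a growing number of states. We do not classify the networks for the special case of binary voting, or for the revealed belief model, whose action space is infinite.

## 4. Algorithms for Bayesian Choice on Narrow Networks

Let $\ell$ be the input length. By Lemma 1, the information set $I$ of $v$ satisfies
$$\mathbb P_\theta(I)=\mathbb P_\theta(s_v)\chi_v(s_v)\sum_{s_{H_v}}\ \prod_{x\in H_v}\mathbb P_\theta(s_x)\prod_{j\in\mathcal N_v\setminus\{v\}}\Big(\sum_{s_j}\mathbb P_\theta(s_j)\,\chi_j(s_j,s_{B_v(j)})\Big). \tag{2}$$
Every factor in the outer sum involves a clique of $F_v$. Given the $\chi_j$, the junction tree algorithm (Lauritzen and Spiegelhalter 1988) evaluates (2) in time $\ell^{O(\kappa+1)}$. This includes finding a tree decomposition (Arnborg, Corneil and Proskurowski 1987).

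Computing the $\chi_j$ requires other agents' decisions on hypothetical histories. Plain recursion takes time $\ell^{O((\kappa+1)(t+1))}$, which is polynomial for fixed $t$ and $\kappa$. To remove the exponential dependence on $t$, we show that only a few hypothetical histories matter.

Let $h^*$ be the input history of $i$ at time $t$. A *context* is a pair $(v,P)$, where $P$ is the intersection of the neighborhoods along some walk from $v$ to $i$. In particular, $P\subseteq\mathcal N_v\cap\mathcal N_i$. Put
$$D(v,P)=\bigcup_{j\in\mathcal N_v\setminus P}\big(\{j\}\cup B_v(j)\big).$$

> **Algorithm 1: ANCHORED-REPLAY**
>
> **Input:** An instance of GROUP-DECISION. **Output:** The action $\sigma_{i,t}(s_i,h^*)$.
>
> List the contexts by starting from $(i,\mathcal N_i)$ and repeatedly passing from $(v,P)$ to $(u,P\cap\mathcal N_u)$ for $u\in\mathcal N_v$.
>
> For $\tau=0,\dots,t$ and each context $(v,P)$, do:
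>
> 1. GENERATE. For every assignment of signals to $D(v,P)$, run these agents at the times before $\tau$, reading the actions of $P$ from $h^*$. Record the resulting history of $v$.
> 2. EVALUATE. For each recorded history $h$ and each signal $s_v$, compute $\sigma_{v,\tau}(s_v,h)$ from (1) and (2), and store it.
>
> Whenever an earlier decision is needed, look it up. If it was not stored, use the agent's first action. Finally, return the stored value of $\sigma_{i,t}(s_i,h^*)$.

Appendix E proves the following.

**Theorem 4 (Efficient Decisions at Bounded Width).** *Algorithm 1 computes the Bayesian action, and the exact posterior, in time $\ell^{O((\kappa(G)+1)(d(G)+1))}$.*

### 4.1. Undirected Networks

When observation is mutual, the criterion becomes very simple.

**Corollary 2.** *Assume FPT $\ne$ W[1]. GROUP-DECISION on a recursively enumerable class of undirected networks is solvable in polynomial time if and only if the number of non-adjacent pairs within a connected component is bounded over the class.*

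*Proof.* We show that this condition is equivalent to bounded width. Consider one component, and call an agent *universal* if the whole component observes her. A walk can visit the whole component. Hence $d$ is the largest number of non-universal agents in a neighborhood.

If there are $q$ non-adjacent pairs, then $d\le2q$ and $\kappa\le\max_i|H_i|\le q$.

Conversely, let the width be $w$. If some agent is universal, her neighborhood is the whole component. There are then at most $w$ non-universal agents, and at most $w^2$ non-adjacent pairs. Otherwise $|\mathcal N_i|\le w$ for every $i$. The sets $B_i(j)$ cover the remaining agents, so the component has at most $w+w^2$ agents. ∎

## 5. Conclusions, Open Problems, and Future Directions

Assuming FPT $\ne$ W[1], network structure guarantees tractable Bayesian decisions precisely when hidden influences have bounded treewidth and nested reasoning puts boundedly many observations in doubt. Neither sparsity nor nearly complete observation is enough.

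It would be interesting to know how much the tractable family grows when all agents share a utility, or cast binary votes. We also do not know whether Theorem 3 holds with two states, or whether the exponent in Theorem 4 can be made linear in the width.

## Appendix A. Preliminaries for the Reductions

### A.1. Four Configurations

A directed path $p_0\to p_1\to\cdots$ is *shortcut-free* if there is no arc $p_a\to p_b$ with $b>a+1$. Backward arcs are allowed. Let $r(G)$ be the maximum of $|\mathcal N_u\setminus\mathcal N_v|$ over arcs $u\to v$. Clearly $r(G)\le d(G)$.

**Lemma 2.** *Every class of unbounded width satisfies one of the following.*

- *(I) $r$ is unbounded.*
- *(II) There are arbitrarily long shortcut-free paths.*
- *(III) The sets $B_i(j)$ have bounded size, and $\kappa$ is unbounded.*
- *(IV) $r$ is bounded and $d$ is unbounded.*

*Proof.* Suppose (I), (II) and (IV) fail. Then $d$ is bounded, so $\kappa$ is unbounded. Each agent in $B_i(j)\cup\{j\}$ has a walk to $i$, and hence observes at most $d$ agents outside $\mathcal N_i$. Shortest paths to $j$ inside $B_i(j)\cup\{j\}$ are shortcut-free, so they have bounded length. Together these facts bound $|B_i(j)|$. ∎

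In each reduction, we find a network with the required configuration by enumerating the class. The time this takes depends only on the parameter.

### A.2. The Hard Problems

In a *binary constraint satisfaction problem* (CSP), the vertices of a graph are variables over a finite domain, and each edge has a list of permitted pairs of values. We use the following theorem of Grohe, Schwentick and Segoufin (2001); see also Grohe (2007).

> For every recursively enumerable class of graphs of unbounded treewidth, binary CSP on that class is W[1]-hard, parameterized by the number of variables.

In $k$-SUM we are given $k$ lists of at most $M$ nonnegative integers $a_{l,z}$, and a target $a^*$. We must choose one entry from each list so that the sum is $a^*$. For $M=2$ and unrestricted $k$, this includes the NP-hard problem SUBSET-SUM.

The problem is W[1]-hard by a standard encoding of $q$-CLIQUE (cf. Downey and Fellows 1995). For a graph on $\{1,\dots,V\}$, use base $2V+1$, with one digit for each ordered pair of distinct indices $a,b\le q$. List $a$ represents each vertex $v$ by putting $v$ in all digits $(a,\cdot)$. For $a<b$, another list represents each ordered adjacent pair $(v,v')$ by putting $V-v$ in digit $(a,b)$ and $V-v'$ in digit $(b,a)$. The target has $V$ in every digit.

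Add a large constant to every entry, and $k$ times that constant to the target. We may then assume that entries are positive, that they are distinct within each list, and that choices from fewer than $k$ lists always sum to less than $a^*$.

### A.3. Scheduled Rules

Here and in Appendices B and C, the prior on $\Theta=\{0,1\}$ is uniform. The *odds* of an event or a signal are its probability under $\mathbb P_1$ divided by its probability under $\mathbb P_0$. An agent's odds are those of her information set. By Lemma 1, they equal the odds of her signal times a factor that depends only on her history. We call this factor her *social odds*.

We can prescribe the odds $\lambda\neq 1$ of an agent's signals freely, provided some are above one and some are below. Give each signal above one the weight $\sum_{\lambda<1}(1-\lambda)$, and each signal below one the weight $\sum_{\lambda>1}(\lambda-1)$. Normalize to obtain $\mathbb P_0$. Then $\mathbb P_1=\lambda\mathbb P_0$ is also a probability distribution.

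A *rule* is a list of positive rational *cut points* $c_1<\dots<c_q$. It reports how many of them lie strictly below the agent's odds. This is the Bayesian action for the utility $u(a,1)=a$, $u(a,0)=-(c_1+\dots+c_a)$. An agent with the empty rule is *mute*.

A *scheduled system* involves a subset $U$ of the agents, whose signals have full support in both states. For $v\in U$, let $e_v$ be the largest finite distance to $v$ in the induced graph $G[U]$. Agent $v$ may use a different rule at each time $0,\dots,e_v$, and she keeps the last rule afterwards. Lemma 1 holds for such systems with the same proof.

**Lemma 3 (Clock).** *An action in a scheduled system can be computed in polynomial time with one call to two-state GROUP-DECISION on $G$. The call uses at most one additional signal per agent.*

*Proof.* Agents outside $U$ are mute and have constant signals. Choose an integer $W$ such that all cut points, and the odds of all profiles, lie in $(1/W,W)$. The same then holds for the odds of all nonempty events.

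Give each agent in $U$ an additional *null* signal, with probability $0$ in state one and $1-W^{-2}$ in state zero. Multiply the state-zero probabilities of her other signals by $W^{-2}$.

Let $b_v(t)$ be the size of the ball of agents within distance $t$ of $v$ in $G[U]$. Give $v$ one fixed rule with the following cut points:

- the numbers $W^{2b-1}$ for $1\le b\le n$;
- the numbers $W^{2b_v(t)}c$, for every $t\le e_v$ and every cut point $c$ scheduled for time $t$.

We claim that $v$ plays $0$ at time $t$ if her ball contains a null signal. Otherwise she plays her scheduled action plus a known positive offset, depending only on $v$ and $t$.

We use induction on $t$. Her history depends only on the signals in the ball. If one of them is null, then she holds it or has seen a neighbor play $0$. Her odds are then zero.

Otherwise, the assignments to the ball that are consistent with her observations are exactly those of the scheduled system. Her odds are therefore the scheduled odds times $W^{2b}$, where $b=b_v(t)$. They lie in $(W^{2b-1},W^{2b+1})$. Since $b_v$ increases strictly until $e_v$ and is constant afterwards, this interval contains precisely the scaled cut points for time $t$. This proves the claim.

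We can thus translate the given history by the offsets, make the call, and translate back. ∎

## Appendix B. Proof of Theorem 2 in Cases (I)–(III)

### B.1. Testing Hidden Signals

Consider a scheduled system with an *observer* $i\in U$, and call the agents in $J=(\mathcal N_i\cap U)\setminus\{i\}$ *testers*. Suppose that the observer and the testers are mute and have constant signals. Fix a horizon $T$. Let $\Phi_j(x)$ be the largest odds held by tester $j$ before time $T$, when the profile is $x$.

**Lemma 4.** *For each tester $j$, let $\Lambda_j$ be a given finite disjoint union of intervals $(\alpha,\alpha']$ with positive rational endpoints. With an oracle for two-state GROUP-DECISION on $G$, we can decide whether some $x$ satisfies $\Phi_j(x)\in\Lambda_j$ for all $j$. The running time is $2^{|J|}$ times a polynomial in $T$ and the input length.*

*Proof.* We may assume that no $\Lambda_j$ is empty. All odds are ratios of integers of polynomial length. We can therefore raise all cut points and endpoints slightly, without changing any action or membership, so that none of them is attained. There is then a $\delta=2^{-\mathrm{poly}}$ such that multiplying any odds by a factor in $[1-\delta,1+\delta]$ crosses none of them. Let $p=2^{-\mathrm{poly}}$ be a lower bound on the probability of each profile in each state.

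For each $j$, let $E_j$ be either the set of left endpoints of $\Lambda_j$ or the set of right endpoints. Put
$$f_j(z)=|\{c\in E_j:c<z\}|,\qquad q=\sum_j|E_j|,\qquad \eta=\frac{\delta p}{4q}.$$
Let $Y$ exceed $2/p$ and all endpoints.

Modify the system as follows. For each $c\in E_j$, tester $j$ gets a *rare* signal $c$, with probability $\eta$ in state one and $\eta c/Y$ in state zero. A default signal takes the remaining probability. Her only cut point is $Y$, and we call her upper action an *alarm*. The observer gets one cut point $\gamma$.

We claim that, in every profile with no alarm before time $t$, the following hold at time $t$.

1. The observer's action does not depend on the profile.
2. Agents other than the testers and the observer act as in the original system.
3. A tester alarms exactly when she holds a rare signal $c$ and her original odds exceed $c$.

We use induction on $t$. The first statement holds because the observer has seen the same history in all such profiles.

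By induction, any other agent sees her original history, together with fixed actions of the testers and the observer. Among profiles without rare signals, exactly the original ones are consistent with these observations. Rare signals have total probability at most $q\eta=\delta p/4$ in either state. Her odds, or her social odds if she is a tester, therefore differ from her original odds by a factor in $[1-\delta,1+\delta]$. This gives the second statement.

A default signal has odds at most one, so its holder has odds at most $2/p<Y$. The rare signal $c$ has odds $Y/c$, so its holder alarms exactly when her social odds exceed $c$. This gives the third statement.

It follows that the event $A$ of no alarm before $T$ does not depend on $\gamma$, and that
$$\mathbb P_1(A)=\mathbb E_1\prod_{j\in J}\big(1-\eta f_j(\Phi_j(x))\big),\qquad 1-\frac{c_{\max}}{Y}\le\mathbb P_0(A)\le1,$$
where $c_{\max}$ is the largest endpoint.

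On $A$, the observer's odds at time $T$ are $\mathbb P_1(A)/\mathbb P_0(A)$. By Lemma 3, successive oracle calls give her actions along this history, and the last one compares these odds with $\gamma$. Binary search over $\gamma$, with a sufficiently large $Y$ of polynomial length, determines $\mathbb P_1(A)$ to any polynomial number of bits.

Finally, the step function $f_j$ for the left endpoints minus the one for the right endpoints is the indicator of $\Lambda_j$. A signed sum of $\mathbb P_1(A)$ over the $2^{|J|}$ choices of the sets $E_j$ therefore equals
$$\eta^{|J|}\,\mathbb P_1\{\Phi_j(x)\in\Lambda_j\text{ for all }j\}.$$
This is either zero or at least $\eta^{|J|}p$, so we can tell which. ∎

### B.2. Case (I): Many Sources Behind One Neighbor

Given a $k$-SUM instance, we use $k$ agents as *sources*. Source $l$ receives a value $z_l$. This is either an index into list $l$, with odds $2^{z_l}(1+\varepsilon a_{l,z_l})$, or the *blank* value $-1$, with odds $1/2$. Set $a_{l,-1}=0$.

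Choose $\varepsilon=2^{-\mathrm{poly}}$ so that $\varepsilon(a^*+\frac12)\le\frac14$, and so that every product of factors $1+\varepsilon a$ from distinct lists is at most $5/4$ and within $\varepsilon/4$ of $1+\varepsilon\sum a$. Put
$$\Lambda=\bigcup_{Z=k}^{kM}\Big(2^Z\big(1+\varepsilon(a^*-\tfrac12)\big),\ 2^Z\big(1+\varepsilon(a^*+\tfrac12)\big)\Big].$$
The product of the odds of some of the sources lies in $\Lambda$ exactly when all $k$ sources are included and their values solve the instance. For a solution, the full product exceeds all partial products.

By Lemma 4, it therefore suffices to build a system with one tester and the following property.

**(P)** At each time, the tester's information is exactly the values of some of the sources. At some time before $T$, she knows them all.

The *rounding rule* has the cut points $\frac32 2^Z$ for $-k\le Z\le kM$. It reveals $Z$ whenever the odds lie in $[2^Z,\frac54 2^Z]$.

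In case (I), choose an arc $u\to v$ and $k$ sources in $\mathcal N_u\setminus\mathcal N_v$. Let $U$ consist of the sources, the tester $u$ and the observer $v$. The sources use the rounding rule, so they reveal their values at time zero. Property (P) holds with $T=2$.

### B.3. Case (II): A Long Path

We use the same source signals. The difficulty is that backward arcs can mix their reports.

Let $U$ be a shortcut-free path, with agents numbered $0,\dots,k^2+2$. The last two are the tester and the observer. Put $\pi_l=(k+1-l)k$ for $0\le l\le k$, and place source $l\ge1$ at position $\pi_l$. The other agents have constant signals.

*Block $l$* consists of the agents $b\le k^2$ with $\pi_l\le b<\pi_{l-1}$. An agent $b$ in block $l$ uses the rounding rule at the times $b+s-k-1$, for $s=l,\dots,k$. We call these her *phases* $s$. At all other times she is mute, and agents outside the blocks are always mute. The schedule is allowed because $e_b\ge b$.

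Write $Z_{l,s}=z_l+\dots+z_s$.

**Claim.** *In phase $s$, an agent $b$ in block $l$ either reports $Z_{l,s}$ at every profile (a short report), or reports $Z_{l-1,s}$ at every profile (a long report). A long report requires $l>1$ and $b+s>\pi_{l-1}$. After a long report, all her reports are long.*

*Proof.* We use induction on $b+s$. Agent $b$ has heard the reports of $b-1$ up to phase $s$. Every other report she has heard comes from some $b'>b$, in a phase $s'$ with $b'+s'<b+s$. In particular, $s'<s$.

Suppose first that $b=\pi_l$. Then $b'+s'<\pi_{l-1}$, so these other reports are short reports from block $l$. For each $l<s'\le s$, her predecessor has reported $Z_{l+1,s'}$ or $Z_{l,s'}$. Together with her own signal, her information is exactly $z_l,\dots,z_s$. Her report is short.

Now suppose that $b>\pi_l$, so that $l>1$. Then $b'+s'<\pi_{l-2}$. Thus $b'$ lies in block $l$ or $l-1$, and in the latter case its report is short. Everything $b$ has heard is therefore of the form $Z_{l,s'}$ or $Z_{l-1,s'}$, with $s'\le s$. There are two possibilities.

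- Her predecessor's report in phase $s$ is long. Then her information is an event concerning only $z_{l-1},\dots,z_s$, on which their sum $Z$ is constant. Her odds lie in $[2^Z,\frac542^Z]$, so her report is long.
- All her predecessor's reports have been short. Then they reveal $z_l,\dots,z_s$. She also knows $z_{l-1}$ if she has heard a sum containing it, and she knows nothing else.

In both cases her report is long if she has heard a sum containing $z_{l-1}$, and short otherwise. Once she has heard such a sum, she continues to have heard it. Every such sum was reported at a pair $(b'',s'')$ with $\pi_{l-1}<b''+s''<b+s$, which completes the induction. ∎

The tester hears exactly $Z_{1,1},\dots,Z_{1,k}$ from source $1$. Hence (P) holds with $T=k^2+1$.

### B.4. Case (III): Large Treewidth

Let the constant $K$ bound all $|B_i(j)|$. The confounding graphs of the class form a recursively enumerable class of unbounded treewidth. Take a binary CSP on such a graph $F_i$, with domain size $M$. Let $U=H_i\cup\mathcal N_i$, with observer $i$.

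The signal of each agent in $H_i$ is a domain value or a blank. Assign distinct primes to all pairs of such an agent and a signal. A domain value has its prime as its odds, and a blank has the reciprocal of its prime. Distinct partial assignments then have distinct odds.

For $v\in H_i$, let $A_v$ be the set of agents that have a path to $v$ inside $H_i$, including $v$. This set lies in some $B_i(j)$, so it has at most $(M+2)^K$ partial assignments. Give $v$ a fixed rule that separates their odds.

By induction on $t$, the information of each hidden agent or tester is exactly the values of the hidden agents that reach her within $t$ steps through $H_i$. Take $T=K+1$. Then $\Phi_j(x)$ is the odds of the restriction of $x$ to a subset of $B_i(j)$. If $x$ has no blanks on $B_i(j)$, this subset is all of $B_i(j)$.

Choose $\Lambda_j$ so that, among the odds of partial assignments to $B_i(j)$, it contains exactly those of the complete, blank-free assignments that satisfy all constraints inside $B_i(j)$. Every vertex and every edge of $F_i$ lies inside some $B_i(j)$. Lemma 4 therefore decides the CSP.

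## Appendix C. Proof of Theorem 2 in Case (IV), and of Corollary 1

### C.1. The Construction

We reduce from $k$-SUM. Choose a walk $w_0\to\dots\to w_m$, with consecutive agents distinct, such that at least $3k+r(G)+2$ members of $\mathcal N_{w_0}$ are each unobserved by someone on the walk. Write $u=w_0$ and $u'=w_1$. From these members, discard $u$, $u'$ and those outside $\mathcal N_{u'}$. At least $3k$ remain.

For each remaining agent $v$, choose an agent $y(v)$ on the walk who does not observe her. The graph with edges $\{v,y(v)\}$ has at most one cycle in each component, so it is 3-colorable. We can thus select a set $X$ of $k$ remaining agents with $y(X)\cap X=\varnothing$.

Call the agents in $X$ *sources*, and the other agents on the walk *amplifiers*. Truncate the walk at the last position occupied by an amplifier. Both $u$ and $u'$ are amplifiers and observe all sources. Every source is unobserved by some amplifier. Let $U$ consist of the sources and the amplifiers.

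The construction has a small parameter $\eta$. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ below are independent of $\eta$ and of time. They lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, in the length of the instance and in $|U|$. Hence some $\eta=2^{-\mathrm{poly}}$ satisfies all our requirements.

**Sources.** Source $l$ receives an entry $a$ of list $l$, or the blank $a=-1$, with odds $1+\eta^3a$. By the construction in Appendix A.3, her state-zero distribution does not depend on $\eta$. Let $p$ be the smallest state-zero probability of a vector $x$ of source values, and let $L(x)$ be the sum of the values. Then $x$ is a solution exactly when $L(x)=a^*$.

At time zero, a source uses a rule that reveals her value. If she observes nobody else in $U$, she keeps repeating that report. Otherwise she uses the cut points $1/2$ and $2$ from time one on.

**Amplifiers.** An amplifier always uses the cut points $1/4$ and $4$. For both of these two-point rules, we call the top action an *up alarm* and the bottom action a *down alarm*. The middle action and the value reports are *quiet*.

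Each amplifier has a default signal and two rare signals. The *up signal* has odds $4/c^+$, and the *down signal* has odds $1/(4c^-)$. The first causes an up alarm exactly when her social odds exceed $c^+$. The second causes a down alarm exactly when they are at most $c^-$. The *levels* are $c^\pm=1\pm10\eta^2$, with one exception given below.

Number all up and down signals by $\rho=1,2,\dots$. Give signal $\rho$ the state-zero probability $\eta\beta^\rho$, where $\beta=13/p$.

Agent $u$ has a third rare signal, the *starter*. It has state-zero probability $\eta^2$ and odds $\lambda_*=4/(1+\eta^3(a^*-\frac12))$. The odds of her not holding it are
$$g=\frac{1-\lambda_*\eta^2}{1-\eta^2}=1-3\eta^2+O(\eta^4).$$
The exceptional level is the lower level of $u'$, which we set to $g\cdot(1+\eta^3(a^*+\frac12))$.

Default signals take the remaining probability, so they have odds $1+O(\eta)$. At time zero everyone is quiet, at every profile.

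### C.2. Quiet Histories

The *view* $\xi$ of an agent $v$ consists of the values of the sources in $\mathcal N_v$. Its odds are $\Pi(\xi)=1+O(\eta^3)$. For a full view, $\Pi(x)=1+\eta^3L(x)+O(\eta^6)$.

For $t\ge1$, let $Q_\theta=Q_\theta(v,\xi,t)$ be the probability in state $\theta$ that nobody in $\mathcal N_v$ alarms before $t$. Here we condition on $\xi$ and, if $v$ is an amplifier, on her holding the default signal. On a quiet history, the odds of a source and the social odds of an amplifier equal
$$\Pi(\xi)\,Q_1/Q_0. \tag{3}$$

Call a profile *plain* if it has no rare signal.

**Fact 1.** *No alarm occurs at a plain profile, and (3) is always $1+O(\eta)$.*

*Proof.* If plain profiles have no alarm before $t$, then $Q_\theta=1-O(\eta)$. At a plain profile all odds at time $t$ are then $1+O(\eta)$, so everyone remains quiet. ∎

At time one we have $Q_0=Q_1=1$, so (3) is $1+O(\eta^3)$. The only alarm at that time is therefore raised by $u$, and it occurs exactly on the event
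$$E=\{u\text{ holds the starter and }L(x)\ge a^*\}.$$

Call a profile *simple* if it has exactly one rare signal, and this is an up or down signal. Say that $x$ *excites* an amplifier $v$ by time $t$ if she alarms by time $t$ in one of the two simple profiles with values $x$ in which she holds the rare signal.

Until her first alarm, such a profile produces the same actions as the plain one. Thus $x$ excites $v$ by time $t$ exactly when (3) leaves her interval $(c^-,c^+]$ at some time up to $t$. In particular, **excitation depends only on her view of $x$**.

We will show that the all-blank vector excites $w_m$ by time $m+1$ if and only if the instance has a solution. Lemma 3 lets us test this with at most $2(m+2)$ oracle calls. For each of the two signals, we request her successive actions on the quiet history with the blank view, stopping at the first alarm. Every queried history has positive probability.

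### C.3. The NO Case

Suppose that $L(x)\ne a^*$ for all $x$. We show that no alarm ever occurs outside $E$. We know this for times zero and one. Assume it for the times before some $t\ge2$.

For every agent we then have $Q_0\in[1-\eta^2,1]$ and $Q_1\in[1-4\eta^2,1]$. Hence (3) is within $5\eta^2$ of one, and it crosses none of the levels $1\pm10\eta^2$. Only the starter and the down signal of $u'$ remain to be checked.

For $u$, conditioning on the default signal excludes $E$, so $Q_0=Q_1=1$. With the starter and $L(x)<a^*$, she remains quiet.

Agent $u'$ sees the alarm of $u$ whenever $E$ occurs. Her social odds are therefore $\Pi(x)$ if $L(x)<a^*$, and $g\Pi(x)$ if $L(x)\ge a^*+1$. Both exceed her lower level.

This completes the induction. Simple profiles lie outside $E$, so nobody is ever excited.

### C.4. The YES Case

Let $L(x^*)=a^*$. On the quiet history with view $x^*$, the social odds of $u'$ at time two are $g\Pi(x^*)$. This is below her lower level. Thus $x^*$ excites $w_1=u'$ by time two.

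Two facts carry the excitation along the walk. In either state, each simple profile has probability $\Omega(\eta)$, while the profiles that are neither plain nor simple have total probability $O(\eta^2)$.

**Fact 2.** *At a simple profile, every alarm has the direction of the rare signal. A source who observes an alarm raises one in the next round.*

*Proof.* We use induction on time, for all simple profiles together. On a quiet history, Fact 1 permits an alarm only by the holder of the rare signal, and only in its direction.

Suppose instead that the history contains an alarm. The information set contains the actual profile. It contains no plain profile and, by induction, no simple profile of the opposite direction. Simple profiles have odds $4+O(\eta)$ or $\frac14+O(\eta)$, according to their direction. The same is therefore true of the information set. This rules out an alarm in the opposite direction, and it forces a source to alarm. ∎

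**Fact 3.** *Consider a simple profile with values $x$, in which the amplifier $v$ holds the default signal. If someone in $\mathcal N_v$ alarms before time $t$, then $x$ excites $v$ by time $t$.*

*Proof.* Let $\xi$ be her view of $x$. For each up or down signal $\rho$ of another agent, consider the source vectors $x'$ for which the simple profile $(x',\rho)$ produces an alarm in $\mathcal N_v$ before $t$. Let $\alpha_\rho$ be their total state-zero probability, given $\xi$. Each $\alpha_\rho$ is zero or at least $p$, and by hypothesis some $\alpha_\rho$ is positive.

The two states give source distributions that differ by $O(\eta^3)$. Consequently $1-Q_\theta=\sum_\rho\mathbb P_\theta(\rho)\alpha_\rho+O(\eta^2)$. Writing $\lambda_\rho$ for the odds of $\rho$, we obtain
$$Q_0-Q_1=\eta\sum_\rho(\lambda_\rho-1)\beta^\rho\alpha_\rho+O(\eta^2),\qquad \tfrac12\le|\lambda_\rho-1|\le3.$$

Take the largest $\rho$ with $\alpha_\rho>0$. Its term in the sum has absolute value at least $\beta^\rho p/2$. The earlier terms total at most $3\beta^\rho/(\beta-1)\le\beta^\rho p/4$ in absolute value. Hence (3) differs from one by $\Omega(\eta)$. Both levels of $v$ are within $O(\eta^2)$ of one, so she is excited. ∎

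Now suppose that $x$ excites the amplifier $w_a$ by time $a+1$. Let $b>a$ be the next position on the walk occupied by an amplifier. By Fact 2, the sources in between pass on the alarm, so $w_{b-1}$ alarms by time $b$ in the corresponding simple profile. If $w_b\ne w_a$, Fact 3 shows that $x$ excites $w_b$ by time $b+1$. If $w_b=w_a$, this is immediate.

We may now replace by blanks all values that $w_b$ does not observe, because her excitation depends only on her view. Repeat this argument along the walk, starting from $x^*$ and $a=1$. Every source is unobserved by some amplifier after $w_1$, so every value is eventually replaced. The all-blank vector therefore excites $w_m$ by time $m+1$. This completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Take a SUBSET-SUM instance with $k$ numbers. Use $2k+4$ agents, whose non-adjacent pairs are $\{u,\bar u\}$, $\{u',\bar u'\}$ and $\{v_l,y_l\}$ for $1\le l\le k$. Apply the construction with $X=\{v_1,\dots,v_k\}$ and the walk $u,u',y_1,\dots,y_k$. It takes polynomial time. Sources have three signals and amplifiers have at most four. Lemma 3 adds one more. ∎

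## Appendix D. Proof of Theorem 3 (Approximating Beliefs)

### D.1. Agents Who Announce What They Know

Let $S$ be the set of all signal profiles. A *box* is a nonempty product subset of $S$. We use a base state, in which the profile is uniform on $S$. For each box $R$ that we need, we add a state in which the profile is uniform on $R$. Signals are independent in every state.

A *claim* says that the profile avoids each box in some list. A conjunction of claims is a claim. Any statement about boundedly many signals is a claim with polynomially many boxes. An agent *knows* a claim if it holds throughout her information set $I$.

Give an agent claims numbered $0,\dots,q$ as her actions, with claim $0$ vacuous. Define $\nu(\theta)u(a,\theta)$ to be $a|S|$ in the base state, $-(q+1)|S||R|$ in the state of a box $R$ listed in claim $a$, and zero otherwise. Then (1) equals
$$a|I|-(q+1)|S|\sum_{R\text{ listed in }a}|I\cap R|.$$
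She therefore announces the last claim that she knows, whichever full-support prior we choose. She can run two lists in parallel, by using pairs of actions and adding the utilities.

To test whether $I$ meets a box $R$, put $K=2^{n+1}|\Theta||S|$. Choose prior weights proportional to $K^2$ for the state of $R$, to $K$ for the base state, and to $1$ for each other state. If $I$ meets $R$, then $\mathbb P_R(I)\ge1/|S|$, and the state of $R$ has posterior at least $1-2^{-n}$. Otherwise the base state does.

The oracle thus decides whether $I$ meets $R$. In particular, it lets us simulate all agents at any chosen profile, one round after another. Below, agents for whom we specify nothing have a constant signal and only the vacuous claim.

### D.2. Cases (II) and (III)

In case (III), take a binary CSP on $F_i$. In case (II), write $k$-CLIQUE as a binary CSP whose variables belong to the first $k$ agents of a shortcut-free path $p_1,\dots,p_{k+2}$, and let $i=p_{k+2}$. The signal of each variable's agent is a domain value or a blank. Blanks violate no constraint.

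In case (III), a hidden agent $v$ lists the partial assignments to the set $A_v$ of Appendix B.4, in order of size. She thus announces all the values that she knows there. Within $n$ rounds, each neighbor $j$ of $i$ learns all values in $B_i(j)$. Make $j$ responsible for the constraints inside this set.

In case (II), each of $p_1,\dots,p_k$ announces the variable of least index whose value she knows, together with that value. At time $t<b$, agent $p_b$ has no information about variables of index less than $b-t$. By induction, she announces variable $b-t$. Thus $p_{k+1}$ learns all values. Make her responsible for all constraints.

In both cases, each responsible agent lists the claims that one of her constraints is violated, one claim for each constraint. Simulate the all-blank profile for $n+1$ rounds. The information set of $i$ then consists exactly of the profiles that violate no constraint. It meets the box of blank-free profiles if and only if the CSP is satisfiable.

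### D.3. Cases (I) and (IV)

Here $d$ is unbounded. We reduce from $k$-CLIQUE in a simple graph $\Gamma$. Choose a walk $w_0\to\dots\to w_m$, with consecutive agents distinct, and a set $X\subseteq\mathcal N_{w_0}$ of $k$ agents, each unobserved by someone on the walk.

Every agent in $X$ holds a vertex of $\Gamma$ or a blank, and always announces it. Every agent $v$ on the walk holds a private bit, in addition to any such value. She has a separate list of claims "my bit is $b$, and $\varphi$", where $b\in\{0,1\}$ and $\varphi$ is any statement of the following kinds:

1. A specified other agent on the walk has a specified bit.
2. Two specified agents in $X$ hold vertices that are equal or non-adjacent.
3. Some agent in $X\setminus\mathcal N_v$ holds a blank. (This is omitted if the set is empty.)

Call the announcement of such a claim an alarm. An agent alarms exactly when she knows one of the statements $\varphi$, and her alarm discloses her bit.

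Suppose $\Gamma$ has a $k$-clique, and match its vertices with the agents in $X$. Consider all profiles in which each agent in $X$ holds her matched vertex or a blank. By induction on time, no alarm occurs at any of them. Indeed, if none has occurred so far, the information set of $v$ contains every such profile that agrees with her bit and with the values in $X\cap\mathcal N_v$. She therefore knows none of the statements. In particular, $w_m$ never alarms at the all-blank profile.

Conversely, suppose that $w_a$, with $a\ge1$, does not alarm at time $a+1$ at a profile $s$. Her information set then contains a profile $s'$ without blanks on $X\setminus\mathcal N_{w_a}$. It has the same values as $s$ on $X\cap\mathcal N_{w_a}$. At $s'$, agent $w_{a-1}$ does not alarm at time $a$, since otherwise $w_a$ would know her bit.

If $w_m$ does not alarm at time $m+1$ at the all-blank profile, apply this step for $a=m,\dots,1$. No step creates a blank, and every blank is eventually removed. We reach a blank-free profile at which $w_0$ does not alarm at time one. She knows all $k$ values by then, so they form a clique.

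Simulating the all-blank profile thus decides $k$-CLIQUE. ∎

## Appendix E. Proof of Theorem 4 (Correctness and Complexity of Algorithm 1)

Call a history of $v$ *anchored* if it agrees with $h^*$ on $P$, for some context $(v,P)$. We need one closure property.

**Fact 4.** *Let $(v,P)$ be a context, and let $u$ have a path to $v$, possibly of length zero. Every history of $u$ that agrees with $h^*$ on $P\cap\mathcal N_u$ is anchored.*

*Proof.* Prepending the path to the walk that defines $P$ gives a context $(u,P')$ with $P'\subseteq P\cap\mathcal N_u$. ∎

We prove by induction on $\tau$ that, after stage $\tau$, a lookup returns the correct action on every anchored history at time $\tau$. Fix a context $(v,P)$, and write $D=D(v,P)$.

The agents in $D$ observe only agents in $D\cup P$, and $\mathcal N_v\subseteq D\cup P$. The runs in GENERATE are therefore well defined. They involve earlier decisions on histories that are anchored by Fact 4, so their lookups are correct.

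Suppose that some profile generates a history $h$ of $v$ that agrees with $h^*$ on $P$. By induction on time, the run that uses this profile's signals on $D$ reproduces the true actions. Hence $h$ is recorded. It follows that an anchored history that is never recorded has an empty information set. The default answer of the lookup is correct for it.

For a recorded history $h$, the replays that define the $\chi_j$ read the actions of $\mathcal N_v$ from $h$, and $h$ agrees with $h^*$ on $P$. By Fact 4, these replays also use only anchored histories at earlier times. Thus EVALUATE is correct, which completes the induction.

At stage $t$, the context $(i,\mathcal N_i)$ records $h^*$ itself. The algorithm therefore returns the Bayesian action, and the probabilities (2) give the posterior.

It remains to bound the running time. Every context has $|\mathcal N_v\setminus P|\le d$, so there are at most $n(n+1)^d$ contexts. Moreover $|D|\le d(\kappa+1)$, so each context records at most $\ell^{d(\kappa+1)}$ histories per stage. For each history, tabulating the $\chi_j$ and evaluating (2) takes time $\ell^{O(\kappa+1)}$. All intermediate probabilities have a common denominator of polynomial length, namely the product of the input denominators. There are at most $\ell+1$ stages, and the stated bound follows. ∎
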